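# Optimism on Average: Minimax Regret for Co-Branding and Other Problems with Monotone Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the co-branding problem of Dai, Sun, Zuo, Liu and Lui, a parent brand divides a hard budget among $U$ sub-brands, each with $N$ spending plans, to win $V$ partners over $T$ seasons. The known regret bound, $\tilde O(V\sqrt{NUT})$, is vacuous when budgets are finely divisible. We assume only that acceptance probabilities are stationary and nondecreasing in spending, and that each partner's decisions and market gain are mutually independent. For large $N$ and $T$, and up to factors logarithmic in $UVT$, we show that the minimax regret is

$$V\,(U\log N)^{1/3}\,T^{2/3}\qquad\text{and}\qquad V\sqrt U\,(\log N)^{1/4}\,T^{3/4}$$

when the available plans are fixed and when they change arbitrarily, respectively. The first lower bound requires $V\ge 32\ln U$, and the second requires $V\ge2$.

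The upper bounds come from confidence bands that may be wrong in any given season but are accurate on average. The same method learns every adaptive problem with a bounded, known payoff that asks at most one threshold question about each of several independent random variables. When the optimal value is monotone in the responses, it makes one call per season to any offline $\alpha$-approximation algorithm and bounds the $\alpha$-regret. Our lower bounds concern $\alpha=1$.

**Keywords:** Budget allocation, Combinatorial bandits, Binary feedback, Minimax regret

## 1 Introduction

A parent brand that funds co-branding campaigns sets a budget for each sub-brand and then sees which partners agree. It does not see the smallest budget that would have sufficed. Dai et al. [6] model this process as a combinatorial bandit, building on the bipartite budget allocation model of Alon et al. [2]. They note that budgets can run into the millions, and they keep learning manageable by allowing only a few spending tiers. Under a hard budget, however, coarse tiers can forfeit a constant fraction of the revenue. If two deals close at costs $a$ and $B-a$, only one split of the budget $B$ wins both. This leads to our question: *How well can one learn to spend, knowing only that a larger offer is never less likely to be accepted?*

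Existing general methods *pay polynomially for the number of levels*. Combinatorial bandit algorithms [6, 15, 20] treat each level as a separate arm. For monotone stochastic optimization with $n$ random variables and binary feedback, Agarwal et al. [1] obtain regret $\tilde O(n\sqrt{NT})$, where $N$ is the support size. Recent work sharpens the bounds when probes reveal the realized values, and for important classes removes the support size [9, 11, 21]. With yes/no answers, the known escapes use additional structure. Examples are Lipschitz rewards [22], prices that can be rounded at little cost [14], and curves with few jumps [5, 19].

The obstacle is that *optimism makes poor use of monotonicity*. If every offer so far was below level $s$, the data are consistent with certain acceptance at $s$. A planner that is given valid upper confidence bounds may therefore try $s,s+1,s+2,\dots$ in turn. In the terminology of [17], monotone curves have eluder dimension of order $N$. Binary search is not a general remedy, because the midpoint may occur only in actions that are infeasible or poor.

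We replace validity in every season by validity on average.

**Online Phase.** Each response curve is treated as constant on the cells of a partition. A cell earns credit in proportion to the error that this simplification could be causing, and it is halved when it has earned enough. Monotonicity limits the total credit earned per season, so few cells are created. Every level lies in only logarithmically many cells, so no level is misjudged for long.

**Offline Phase.** The resulting step functions are passed to an offline planner, which is used as a black box. The partitions never consult the objective or the constraints. The method therefore accommodates nonlinear rewards, adaptive policies, approximate planners and changing constraints.

The main contributions are the following.

- **Algorithm Design:** We construct confidence bands for a monotone curve that are accurate on average at every level and narrow along every adaptive sequence of tests (Lemma 2).
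- **General Guarantees:** Under smoothness conditions on the reward as a function of the probabilities, we prove regret of order $(\log N)^{1/3}T^{2/3}$ for a fixed planning problem and $(\log N)^{1/4}T^{3/4}$ for arbitrary sequences of problems (Theorems 1 and 2). No smoothness in the budget is needed. The conditions hold for co-branding and for all the threshold problems of Appendix A.
- **Minimax Rates:** For co-branding, we match these bounds in $U,V,N$ and $T$, up to factors logarithmic in $UVT$ and under the conditions on $V$ stated above (Theorems 3 and 4). Up to a further factor $(\log N)^{1/3}$, we also determine how the rate moves from $T^{2/3}$ to $T^{3/4}$ as the number of distinct planning problems grows.

## 2 Model and Problem Formulation

Write $[N]=\{1,\dots,N\}$ and $D=\lceil\log_2N\rceil$, where $N\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Co-Branding Model

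Each of $U$ sub-brands has $N$ positive spending plans, indexed by levels $s\in[N]$ in order of increasing cost. An allocation $b$ gives sub-brand $u$ a level $b_u$, where $b_u=0$ means no funding. Each season, the parent is told its total budget and which plans are available. In [6], both are fixed.

If $u$ is funded at level $s$, target $v\in[V]$ accepts with an unknown probability $\mu_{uv}(s)$ that is nondecreasing in $s$. A target that accepts at least once yields a gain in $[0,1]$ with unknown mean $g_v$. The parent observes all responses to the funded sub-brands and the gains of the accepting targets.

Outcomes are drawn afresh each season. For each target, the responses and the gain are mutually independent, as the reward formula of [6] presupposes. Different targets may be arbitrarily dependent. The expected reward is

$$r(b;\mu)=\sum_v g_vC_v(\mu),\qquad C_v(\mu)=1-\prod_{u:\,b_u>0}\bigl(1-\mu_{uv}(b_u)\bigr).\tag{1}$$

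### 2.2 General Feedback Mechanism

We work with $n$ *arms*. A *table* $\nu$ assigns a number $\nu_i(s)\in[0,1]$ to every arm $i$ and level $s$. It is *monotone* if every $\nu_i$ is nondecreasing. The unknown true table $\mu$ is monotone.

Season $t$ begins with the announcement of a *planning problem* $z_t$ from a countable family. A problem $z$ consists of a finite action set and a known reward function $r_z(b;\nu)\in[0,r_{\max}]$, defined and continuous on all tables.

The chosen action $b_t$ tests each arm $i$ at a possibly random level $s_{t,i}$, where $s_{t,i}=0$ means no test. The learner sees these levels and an outcome $X_{t,i}\in[0,1]$ for each tested arm, with

$$\mathbb E[X_{t,i}\mid \text{history},z_t,b_t,s_{t,i}]=\mu_i(s_{t,i}).$$

Given the history, the problem $z$ and the action $b$, arm $i$ is tested at level $s$ with probability $q_{z,b}(i,s)$. These probabilities need not be known.

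In co-branding, $n=(U+1)V$ and $r_{\max}=V$. Each pair $(u,v)$ is an arm. Each gain is an arm with constant curve $g_v$, tested at level 1 with probability $C_v(\mu)$.

### 2.3 Offline Planning Oracle

Let $\mathrm{OPT}_z(\nu)=\max_b r_z(b;\nu)$. An *$\alpha$-oracle* receives $z$ and monotone tables $\nu^-\le\nu^+$. It returns an action $b$ such that, for some table $\nu$ between $\nu^-$ and $\nu^+$,

$$r_z(b;\nu)\ge\alpha\,\mathrm{OPT}_z(\nu')\quad\text{for every monotone }\nu'\text{ between }\nu^-\text{ and }\nu^+.\tag{2}$$

An oracle with $\alpha=1$ always exists if computation is ignored. If $\mathrm{OPT}_z$ is nondecreasing on monotone tables, as in co-branding, it suffices to run an ordinary $\alpha$-approximation algorithm on $\nu^+$. If it is nonincreasing, one uses $\nu^-$.

### 2.4 Unified Problem Formulation

The regret is

$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\bigl[\alpha\,\mathrm{OPT}_{z_t}(\mu)-r_{z_t}(b_t;\mu)\bigr].$$

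The problems have *$J$ regimes* if, given the history, the law of $z_t$ is always one of $J$ fixed laws. Thus $J=1$ covers a fixed problem and i.i.d. problems, while $J=T$ covers every sequence fixed in advance. The learner knows $T$ and $J$, but not the laws or the future problems. We call the problems *arbitrary* if they may depend in any way on $\mu$ and the history.

We measure errors by the Hellinger angle. Put $\theta(x)=\arcsin\sqrt x$ and $h(x,y)=|\theta(x)-\theta(y)|$. Then $|x-y|\le h(x,y)$ and

$$\sqrt{xy}+\sqrt{(1-x)(1-y)}=\cos h(x,y).$$

Suppressing $z$, define

$$H_b(\nu,\nu')=\Bigl(\sum_{i,s}q_b(i,s)\,h\bigl(\nu_i(s),\nu'_i(s)\bigr)^2\Bigr)^{1/2}.$$

A *scale* is an increasing bijection $\varphi$ of $[0,1]$. The following conditions are required for every problem and action. They are variants of the triggering and variance conditions of [15, 20].

**Condition 1 (constant $L$).** For every table $\nu$, $\ |r(b;\nu)-r(b;\mu)|\le L\,H_b(\nu,\mu)$.

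**Condition 2 (constants $L,P$ and scale $\varphi$).**

(a) For every table $\nu$, there are weights $p(i,s)\ge0$ with sum at most $P$ such that, for all tables $\nu'$,

$$r(b;\nu)-r(b;\nu')\le\sum_{i,s}p(i,s)\,\bigl|\varphi(\nu_i(s))-\varphi(\nu'_i(s))\bigr|.$$

(b) For all tables $\nu$ and $m$,

$$r(b;\nu)-r(b;\mu)\le P\,\|\varphi(m)-\varphi(\mu)\|_\infty+L\,H_b(\nu,m).$$

## 3 Algorithmic Design

### 3.1 Curve Learning via Online Feedback

Arms are handled separately, so we omit the arm index. Pad the levels to $[2^D]$ with unused copies of level $N$. The *dyadic intervals* are obtained from $[2^D]$ by repeated halving. Put

$$\iota=\ln\bigl(8n(D+1)T^4\bigr),\qquad \operatorname{var}(f,I)=\varphi(f(\max I))-\varphi(f(\min I)).$$

For a nondecreasing $f$ with values in $[0,1]$, the variations sum to at most $1$ over disjoint intervals. Singletons have variation zero, so

$$\sum_{I\text{ dyadic}}\operatorname{var}(f,I)\le D.\tag{3}$$

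**Confidence Envelopes.** Suppose that a dyadic interval $I$ has received $k\ge1$ tests, with average outcome $\hat m_I$. Define

$$[\mathrm{lo}_I,\mathrm{hi}_I]=\{x\in[0,1]:h(x,\hat m_I)\le2\sqrt{\iota/k}\}.$$

We maintain envelopes $\underline\mu\le\overline\mu$, initially $0$ and $1$. Whenever $I$ receives a test, we make two updates:

- On levels at most $\min I$, replace $\overline\mu$ by $\min\{\overline\mu,\mathrm{hi}_I\}$.
- On levels at least $\max I$, replace $\underline\mu$ by $\max\{\underline\mu,\mathrm{lo}_I\}$.

An update that would violate $\underline\mu\le\overline\mu$ is skipped. Both envelopes remain nondecreasing. They are a sequential form of classical shape-restricted confidence bands [7].

**Optimism on Average.** The planner does not receive these envelopes. Within each cell, it receives the upper envelope at the cell's *left* endpoint, which need not be an upper bound on the rest of the cell. Rejections anywhere in the cell then count against the whole cell, which prevents the level-by-level search. The credit rule limits the resulting damage.

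> **Algorithm 1: Optimism on Average**
>
> **Input:** a scale $\varphi$ and a tolerance $\varepsilon\in(0,1]$.
>
> Each arm starts with the single cell $[2^D]$. Every new cell has zero credit. In each season:
>
> 1. For each arm, while some cell $c$ has $\varphi(\underline\mu(\max c))-\varphi(\overline\mu(\min c))>\varepsilon$, halve $c$.
> 2. For each cell $c$ and each $s\in c$, set
> $$\nu^+(s)=\overline\mu(\min c),\qquad \nu^-(s)=\min\{\underline\mu(\max c),\,\overline\mu(\min c)\}.$$
> 3. Play the action returned by the oracle on $(z_t,\nu^-,\nu^+)$.
> 4. Add $\operatorname{var}(\overline\mu,c)+\operatorname{var}(\underline\mu,c)$ to the credit of every cell $c$. Halve each cell whose credit has reached $\varepsilon T/D$.
> 5. Update the envelopes with the season's observations.

Neither splitting rule applies to a singleton, and both tables in step 2 are monotone. Trading one kind of error against another recalls apple tasting [10]. Here the errors must also be controlled at levels that are never tested.

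### 3.2 Budget Optimization via Offline Planning

Each envelope has $O(TD)$ steps, and each arm has $O(D/\varepsilon)$ cells by Lemma 2. Outside the oracle, the algorithm therefore uses $\mathrm{poly}(n,T,D,1/\varepsilon)$ arithmetic operations.

**Compressing the Menus.** In co-branding, cut the levels of sub-brand $u$ at the cell boundaries of its $V$ edges. The table $\nu^+$ is constant on each of the resulting $O(VD/\varepsilon)$ ranges. Keeping only the cheapest available plan in each range therefore preserves the optimum. We assume that this plan can be looked up efficiently, as it can when a menu is an integer interval or a sorted list.

**Approximation Ratio.** For a set $\mathcal S$ of retained pairs $(u,s)$, let $F(\mathcal S)$ be the reward under $\nu^+$ when each sub-brand uses its highest level in $\mathcal S$. This allocation costs no more than the plans in $\mathcal S$ together. With independent uniform variables $\xi_{uv}$, target $v$ is won exactly when $\xi_{uv}\le\nu^+_{uv}(s)$ for some $(u,s)\in\mathcal S$. Hence $F$ is an average of weighted coverage functions.

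Sviridenko [18] gives a polynomial-time $(1-1/e)$-approximation for maximizing a nonnegative monotone submodular function under a knapsack constraint. It supplies a $(1-1/e)$-oracle whose running time depends on $N$ only through $\log N$.

## 4 Theoretical Analysis

We first verify the conditions for co-branding and then state the regret bounds. The remaining proofs are in Appendix B.

### 4.1 Smoothness Property

**Lemma 1 (Co-Branding Smoothness).** The reward (1) satisfies Conditions 1 and 2 with

$$L=\sqrt{2V},\qquad P=4V\ln(1+U),\qquad \varphi(x)=\frac{\ln(1+Ux)}{\ln(1+U)}.$$

*Proof.* (**Condition 2(a).**) The inequality $1-y\le\ln(1/y)$ gives

$$(x-x')_+\le(x+1/U)\ln(1+U)\,|\varphi(x)-\varphi(x')|.\tag{4}$$

Fix $v$, and let $x_u$ and $x'_u$ be the acceptance probabilities of the funded sub-brands under $\nu$ and $\nu'$. Couple the responses with shared uniform variables. If $v$ is won under $\nu$ but not under $\nu'$, then its first acceptance under $\nu$ is a rejection under $\nu'$. Thus

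$$C_v(\nu)-C_v(\nu')\le\sum_u(x_u-x_u')_+\prod_{u'<u}(1-x_{u'}).$$

After applying (4), the weights depend only on $\nu$ and $b$, and they sum to at most $2\ln(1+U)$. Applying (4) to the gain adds at most $2\ln(1+U)$ more. Summing over $v$ proves the claim.

(**Conditions 1 and 2(b).**) Write $g_v^\nu$ for the gain in table $\nu$. Then

$$|r(b;\nu)-r(b;\mu)|\le\sum_v\Bigl(|C_v(\nu)-C_v(\mu)|+C_v(\mu)\,|g^\nu_v-g_v|\Bigr).$$

Insert the table $m$ into both differences. By the first part, applied in both directions, the differences between $m$ and $\mu$ total at most $P\|\varphi(m)-\varphi(\mu)\|_\infty$.

Let $h_u$ be the angle between $\nu$ and $m$ on edge $(u,v)$ at its funded level. The two product laws have Hellinger affinity $\prod_u\cos h_u$. Bounding their total variation distance gives

$$|C_v(\nu)-C_v(m)|\le\Bigl(1-\prod_u\cos^2h_u\Bigr)^{1/2}\le\Bigl(\sum_uh_u^2\Bigr)^{1/2}.$$

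Also, $C_v(\mu)|g_v^\nu-g_v^m|\le\bigl(C_v(\mu)\,h(g_v^\nu,g_v^m)^2\bigr)^{1/2}$. By Cauchy–Schwarz, these $2V$ terms sum to at most $\sqrt{2V}H_b(\nu,m)$. This proves Condition 2(b), and $m=\mu$ gives Condition 1. ∎

### 4.2 Online Learning

Fix an arm, and let $s_t$ be its tested level in season $t$. Let $\gamma_t(s)$ be the credit earned in that season by the cell containing $s$. Let $d_t(s)$ be the distance from $\varphi(\mu(s))$ to $[\varphi(\nu_t^-(s)),\varphi(\nu_t^+(s))]$.

**Lemma 2 (Average Validity and Tightness).** However the tests are chosen, there is an event $\mathcal E$ of probability at least $1-1/T$ such that the following hold for every arm.

(a) There are always at most $3D/\varepsilon$ splits, and $\sum_t\gamma_t(s)\le\varepsilon T+2D$ for every $s$.

(b) On $\mathcal E$, we have $d_t(s)\le\gamma_t(s)$ for all $t,s$, and $\sum_t\max_sd_t(s)^2\le\varepsilon T+2D$.

(c) There are numbers $m_t(s)$ and $e_t(s)$, determined by $\mu$ and the history before season $t$, that always satisfy

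$$|\varphi(m_t(s))-\varphi(\mu(s))|\le\varepsilon,\qquad\sum_{t:\,s_t\ne0}e_t(s_t)^2\le144\,\iota^2D/\varepsilon.$$

On $\mathcal E$, for every $x\in[\nu_t^-(s),\nu_t^+(s)]$ there is an $x'$ with $|\varphi(x)-\varphi(x')|\le\varepsilon$ and $h(x',m_t(s))\le e_t(s)$.

At a fixed level, the lemma controls the sum of the errors. At a moving level, it controls the sum of their squares. This difference produces the two exponents.

**Theorem 1 (Few Regimes).** Under Condition 2 and with $J$ regimes, Algorithm 1 with any $\alpha$-oracle satisfies

$$\mathrm{Reg}_\alpha(T)\le3JP\varepsilon T+12\,\iota L\sqrt{nDT/\varepsilon}+2JPD+r_{\max}.$$

If $\varepsilon=\bigl(L^2nD/(J^2P^2T)\bigr)^{1/3}\le1$, the first two terms total at most $15\,\iota\,(JPL^2nD)^{1/3}T^{2/3}$.

**Theorem 2 (Arbitrary Problems).** Assume Condition 1 and $T\ge D$. With $\varphi=2\theta/\pi$, $\varepsilon=\sqrt{D/T}$ and any $\alpha$-oracle, Algorithm 1 satisfies, for arbitrary problems,

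$$\mathrm{Reg}_\alpha(T)\le15\,\iota L\sqrt n\,D^{1/4}T^{3/4}+r_{\max}.$$

If it instead starts with singleton cells, its regret is at most $4\iota L\sqrt{nNT}+r_{\max}$.

**Remark 1.** Bounds that avoid the eluder dimension are also available through the decision-estimation framework of Foster et al. [8]. That framework solves a minimax problem over action distributions in each round. Algorithm 1 is deterministic, and for monotone objectives it needs only one call to an existing approximation algorithm.

### 4.3 Minimax Rates for Co-Branding

For $1\le J\le T$, define

$$\Psi_J=V\min\Bigl\{T,\ \sqrt{NUT},\ (JUD)^{1/3}T^{2/3},\ \sqrt U\,D^{1/4}T^{3/4}\Bigr\}.$$

The fourth term is redundant when $J=1$, and the third is redundant when $J=T$.

**Theorem 3 (Upper Bound).** For co-branding with $J$ regimes and any offline $\alpha$-approximation algorithm, a suitable tuning of Algorithm 1 gives

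$$\mathrm{Reg}_\alpha(T)\lesssim\Psi_J\ln(2UVT).$$

The bound with $J=T$ also holds for arbitrary problems. For $\alpha=1-1/e$, the algorithm uses $\mathrm{poly}(U,V,T,\log N)$ arithmetic operations and menu lookups.

**Theorem 4 (Lower Bounds).** Let $U,V,N\ge2$ and $T\ge1$. For every learner, each of the following holds on some co-branding instance whose gains all equal 1.

(a) If $V\ge32\ln U$, then $\mathrm{Reg}_1(T)\gtrsim\Psi_1/\sqrt{\ln(2UT)}$, with a fixed budget and fixed menus.

(b) $\mathrm{Reg}_1(T)\gtrsim\Psi_T/\sqrt{\ln(2UT)}$, with a fixed budget and menus that are chosen in advance but announced season by season.

(c) For each $J\le T$, $\mathrm{Reg}_1(T)\gtrsim\Psi_J/D^{1/3}$, in the setting of (b) with at most $J$ distinct planning problems.

**Remark 2.** Ignoring logarithms, the rate $V\sqrt{NUT}$ of [6] is optimal for exact regret with fixed menus until $N$ reaches $(T/U)^{1/3}$. Beyond that point, additional plans cost only a logarithmic factor. With changing menus and $T\ge U^2$, the corresponding point is $N=\sqrt T$. The gaps in (a) and (b) do not involve $N$, so the powers $1/3$ and $1/4$ of $\log N$ are sharp. In particular, no sublinear bound on exact regret holds uniformly in $N$.

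The hard instances let many targets respond together, in the spirit of the correlated constructions of [16]. Part (a) combines a hidden profitable split, as in bilateral trade [4], with the cost of noisy binary search [13].

## 5 Conclusion

Monotonicity suffices for learning with very fine budget levels, even when rewards are nonlinear and the planner is approximate. The optimal exponent for exact regret is $2/3$ for a fixed planning problem and $3/4$ when the available plans change arbitrarily. Our results do not determine the best rate for $\alpha<1$, or the rate when only the total budget changes. They also leave open the optimal dependence on the number of questions $K$ in Appendix A.

## Appendix A. Model Extension: Adaptive Threshold Policies

Let $\Theta_1,\dots,\Theta_n$ be independent random variables in $[N]\cup\{\infty\}$, drawn afresh each season, and put $\mu_i(s)=\Pr(\Theta_i\le s)$. A *threshold policy* adaptively asks at most $K$ questions of the form "Is $\Theta_i\le s$?", with at most one question per variable. Its payoff is a known $[0,1]$-valued function of the questions and answers. A planning problem specifies this function and any nonempty set of permitted policies. An example is making sequential offers to partners under a hard budget, with each offer depending on earlier replies.

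For a table $\nu$, let $r(b;\nu)$ be the expected payoff when question $(i,s)$ is answered yes with probability $\nu_i(s)$.

**Corollary 1.** For threshold policies with $J$ regimes and any $\alpha$-oracle, a suitable tuning of Algorithm 1 gives

$$\mathrm{Reg}_\alpha(T)\lesssim\ln(2nT)\,\min\Bigl\{T,\ \sqrt{nNT},\ (JnKD)^{1/3}T^{2/3},\ \sqrt n\,D^{1/4}T^{3/4}\Bigr\}.$$

All terms except the third remain valid for arbitrary problems.

The payoff need not be monotone. Monotonicity of the optimal value, which is the assumption in [1], is used only to implement the oracle by an ordinary offline algorithm. After division by $V$, the instances of Theorem 4 are threshold problems with $n=U$ and $K=2$. Their lower bounds therefore apply here.

*Proof.* (**Condition 1.**) This is a form of the Hellinger chain rule [12], and we give a short proof. Run policy $b$ under $\mu$, let $\Lambda$ be the likelihood ratio of its answers under $\nu$ against $\mu$, and put $H=H_b(\nu,\mu)$. The total variation distance equals $\mathbb E(1-\Lambda)_+$, so

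$$|r(b;\nu)-r(b;\mu)|\le2\,\mathbb E(1-\sqrt\Lambda)_+.$$

Write $\sqrt\Lambda=\prod_j(1+\xi_j)$, with one factor per question, and let $h_j$ be the angle between the two tables at question $j$. Given the earlier answers, $\xi_j$ has mean $\cos h_j-1\in[-h_j^2/2,0]$ and second moment at most $2-2\cos h_j\le h_j^2$. Since $\mathbb E\sum_jh_j^2=H^2$, separating the martingale part from the drift gives

$$\mathbb E\Bigl|\sum_j\xi_j\Bigr|\le H+H^2/2,\qquad\mathbb E\sum_j\xi_j^2\le H^2.$$

Moreover, $(1-\sqrt\Lambda)_+\le|\sum_j\xi_j|+4\sum_j\xi_j^2$. This is immediate if some $\xi_j<-1/2$. Otherwise it follows from $\ln(1+\xi)\ge\xi-\xi^2$. The reward difference is thus at most $\min\{1,2H+9H^2\}\le5H$, so $L=5$.

(**Condition 2.**) Take $\varphi=2\theta/\pi$, and couple the runs under $\nu$ and $\nu'$. The probability that they first disagree at $(i,s)$ is at most $|\nu_i(s)-\nu_i'(s)|$ times the probability of asking that question under $\nu$. This gives part (a) with total weight at most $\pi K/2$. Part (b) follows from Condition 1 and

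$$H_b(\nu,\mu)\le H_b(\nu,m)+\tfrac\pi2\sqrt K\,\|\varphi(m)-\varphi(\mu)\|_\infty.$$

Hence $P=8K$ suffices.

If the minimum in the corollary is $T$, there is nothing to prove. Otherwise $D\le T$ and $\iota\lesssim\ln(2nT)$. Theorem 2 gives the second and fourth terms. When the third term is smallest, we have $JnKD\le T$, and Theorem 1 with $\varepsilon=(nD/(J^2K^2T))^{1/3}$ gives it. ∎

## Appendix B. Proof Appendix

### B.1 Proof of Lemma 2

**The event $\mathcal E$.** For a tested dyadic interval $I$, let $m_I$ be the average of $\mu(s_t)$ over its tests so far. Let $\mathcal E$ be the event that $m_I\in[\mathrm{lo}_I,\mathrm{hi}_I]$ for all arms, all tested intervals and all times.

A union bound over all intervals would cost $\log N$, so we index intervals by their first test. Fix an arm, a season $t_0$, a depth and a count $k$. If the arm is tested in season $t_0$, take the interval of that depth containing $s_{t_0}$. Consider its first $k$ tests from season $t_0$ onward. When all $k$ occur, let $\hat m$ and $m$ be the averages of their outcomes and of their means.

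For $\lambda>0$, the running product over these tests of

$$\frac{e^{\lambda X_t}}{1+\mu(s_t)(e^\lambda-1)}$$

is a nonnegative supermartingale. Fix $x<y$. If $m\le x$ and $\hat m\ge y$, the AM–GM inequality shows that the product is at least $\bigl(e^{\lambda y}/(1+x(e^\lambda-1))\bigr)^k$. Optimizing $\lambda$ in Markov's inequality gives

$$\Pr(m\le x,\ \hat m\ge y)\le e^{-k\,\mathrm{kl}(y,x)}\le e^{-k\,h(x,y)^2}.$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy, and we used $\mathrm{kl}\ge-2\ln\cos h\ge h^2$. The lower tail is symmetric.

If $h(\hat m,m)>2\sqrt{\iota/k}$, then two consecutive multiples of $\sqrt{\iota/k}$ lie between $\theta(m)$ and $\theta(\hat m)$. There are at most $\pi\sqrt k/2$ such pairs, so this event has probability at most $\pi\sqrt k\,e^{-\iota}$. Summing over arms, seasons, depths and counts gives

$$\Pr(\mathcal E^c)\le\pi n(D+1)T^{5/2}e^{-\iota}\le1/T.$$

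Since $\mu(\min I)\le m_I\le\mu(\max I)$, on $\mathcal E$ we always have $\underline\mu\le\mu\le\overline\mu$, and no update is skipped.

**Part (a).** An arm earns at most 2 units of credit per season, so step 4 makes at most $2D/\varepsilon$ splits. The final lower envelope $f$ lies between the two envelopes of every earlier season. Any cell $c$ split in step 1 therefore has $\operatorname{var}(f,c)>\varepsilon$. By (3), there are at most $D/\varepsilon$ such cells.

A cell earns at most $\varepsilon T/D+2$ over its lifetime, and singletons earn nothing. A level belongs to at most $D$ nonsingleton cells, which proves the second claim.

**Part (b).** Work on $\mathcal E$, and let $s$ lie in the cell $c$. If $\mu(s)>\nu_t^+(s)$, then

$$\mu(\min c)\le\overline\mu(\min c)=\nu_t^+(s)<\mu(s)\le\mu(\max c)\le\overline\mu(\max c).$$

If $\mu(s)<\nu_t^-(s)$, then

$$\underline\mu(\min c)\le\mu(\min c)\le\mu(s)<\nu_t^-(s)\le\underline\mu(\max c)\le\mu(\max c).$$

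In either case, $d_t(s)\le\min\{\gamma_t(s),\operatorname{var}(\mu,c)\}$. Hence $\max_sd_t(s)^2$ is at most the sum, over the current cells $c$, of $\operatorname{var}(\mu,c)$ times the credit that $c$ earns in season $t$. Summing over seasons and using (3),

$$\sum_t\max_sd_t(s)^2\le(\varepsilon T/D+2)\sum_{c\text{ dyadic}}\operatorname{var}(\mu,c)\le\varepsilon T+2D.$$

**Part (c).** The *piece* of $s$ in season $t$ is the largest dyadic interval $I$ that contains $s$, lies within its cell $c$, and satisfies $\operatorname{var}(\mu,I)\le\varepsilon$. A piece is either a cell or a child of an interval whose variation exceeds $\varepsilon$. By (a) and (3), the number of distinct pieces is at most

$$1+6D/\varepsilon+2D/\varepsilon\le9D/\varepsilon.$$

Let $k$ be the number of earlier tests in $I$. Set $m_t(s)=m_I$ if $k\ge1$, and $m_t(s)=\mu(s)$ otherwise. Set $e_t(s)=4\sqrt{\iota/\max\{1,k\}}$. The variation bound gives $|\varphi(m_t(s))-\varphi(\mu(s))|\le\varepsilon$.

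The $j$-th time that a given interval is the piece of the tested level, we have $k\ge j-1$. Each piece therefore contributes at most $16\iota(2+\ln T)\le16\iota^2$ to $\sum_te_t(s_t)^2$. This proves the bound on the sum.

Finally, work on $\mathcal E$ and let $x\in[\nu_t^-(s),\nu_t^+(s)]$. If $k=0$, take $x'=x$. Otherwise, $I\subseteq c$ implies $x\le\overline\mu(\min c)\le\mathrm{hi}_I$. Step 1 ensures that

$$\varphi(x)\ge\varphi(\underline\mu(\max c))-\varepsilon\ge\varphi(\mathrm{lo}_I)-\varepsilon.$$

Take $x'=\max\{x,\mathrm{lo}_I\}$. Then $|\varphi(x)-\varphi(x')|\le\varepsilon$. Both $x'$ and $m_I$ lie in $[\mathrm{lo}_I,\mathrm{hi}_I]$, so $h(x',m_I)\le e_t(s)$. ∎

### B.2 Proofs of Theorems 1 and 2

Let $\tilde\mu_t=\min\{\nu_t^+,\max\{\nu_t^-,\mu\}\}$. This table is monotone and lies between $\nu_t^-$ and $\nu_t^+$. Its entries differ from those of $\mu$ by exactly $d_{t,i}(s)$ on the scale $\varphi$.

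Fix an optimal action $b_z^*$ under $\mu$ for each problem $z$. Let $\nu_t$ be the table in (2). Since $\alpha\le1$, the regret in season $t$ is at most

$$\bigl[r(b^*_{z_t};\mu)-r(b^*_{z_t};\tilde\mu_t)\bigr]_++\bigl[r(b_t;\nu_t)-r(b_t;\mu)\bigr].\tag{5}$$

We bound (5) on $\mathcal E$. The complementary event contributes at most $r_{\max}$ to the expected total.

Put $G_t^2=\sum_{i,s}q_{z_t,b_t}(i,s)\,e_{t,i}(s)^2$. This is the conditional expectation of the sum of $e_{t,i}(s_{t,i})^2$ over the tested arms. Lemma 2(c) and Cauchy–Schwarz give

$$\mathbb E\sum_tG_t\le12\,\iota\sqrt{nDT/\varepsilon}.\tag{6}$$

**Theorem 1.** Let $\nu'_t$ be obtained from $\nu_t$ by replacing each entry $x$ with the $x'$ of Lemma 2(c). Apply Condition 2(a) to $\nu_t,\nu_t'$, and Condition 2(b) to $\nu_t',m_t$. The second term of (5) is then at most $2P\varepsilon+LG_t$.

Let $p_z$ be the weights of Condition 2(a) for the action $b_z^*$ and the table $\mu$. By Lemma 2(b), the first term of (5) is at most

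$$\sum_{i,s}p_{z_t}(i,s)\,\gamma_{t,i}(s).$$

Let $\bar p$ be the sum of the expectations of $p_z$ under the $J$ laws. Its total mass is at most $JP$. The credits $\gamma_{t,i}$ are determined before $z_t$ is drawn. The expected sum of the preceding display over all seasons is therefore at most

$$\sum_{i,s}\bar p(i,s)\,\mathbb E\sum_t\gamma_{t,i}(s)\le JP(\varepsilon T+2D).$$

Combining this with (6) proves the theorem.

**Theorem 2.** Here $h(x,y)=\frac\pi2|\varphi(x)-\varphi(y)|$, and $\sum_sq_b(i,s)\le1$ for every arm. By Condition 1, the first term of (5) is at most

$$\frac\pi2L\Bigl(\sum_i\max_sd_{t,i}(s)^2\Bigr)^{1/2}.$$

Lemma 2(c) gives $h(\nu_{t,i}(s),\mu_i(s))\le\pi\varepsilon+e_{t,i}(s)$, so the second term is at most $L(\pi\varepsilon\sqrt n+G_t)$. By Lemma 2(b), Cauchy–Schwarz and (6),

$$\mathrm{Reg}_\alpha(T)\le L\sqrt n\Bigl[\frac\pi2\sqrt{T(\varepsilon T+2D)}+\pi\varepsilon T+12\iota\sqrt{DT/\varepsilon}\Bigr]+r_{\max}.$$

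Substituting $\varepsilon=\sqrt{D/T}$ and using $D\le T$ and $\iota\ge2$ gives the first bound.

With singleton cells, $\tilde\mu_t=\mu$ and $h(\nu_{t,i}(s),\mu_i(s))\le e_{t,i}(s)$ on $\mathcal E$. Each arm has at most $N$ tested pieces, so the right side of (6) becomes $4\iota\sqrt{nNT}$. This gives the second bound. ∎

### B.3 Proof of Theorem 3

If $\Psi_J=VT$, any tuning suffices. Otherwise $D\le T$, so $\iota\lesssim\ln(2UVT)$. Lemma 1 gives $L\sqrt n\le2V\sqrt U$, and Theorem 2 yields the second and fourth terms of $\Psi_J$.

If the third term is smallest, then $JUD\le T$. Apply Theorem 1 with $\varepsilon=(UD/(J^2T))^{1/3}$. Each of its four terms is $O\bigl(\iota V(JUD)^{1/3}T^{2/3}\bigr)$.

Both choices of $\varepsilon$ are at least $1/T$, and singleton cells are used only when $N\le T$. The running time follows from Section 3.2. ∎

### B.4 Proof of Theorem 4

We draw the instance at random, so we may assume that the learner is deterministic. In all instances, each sub-brand *reaches* a known set of targets, and the other targets always reject it. One coin per sub-brand determines the response of every target it reaches. These coins are independent. Discarding a target if necessary, we take $V$ to be even.

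Suppose first that $N<2^{19}$. Then $\Psi_J\lesssim V\min\{T,\sqrt{UT}\}$. Let every sub-brand reach all targets with a constant curve, and make only one sub-brand affordable at a time. All three claims follow from the $\Omega(\min\{T,\sqrt{UT}\})$ lower bound for $U$-armed Bernoulli bandits [3].

Now let $N\ge2^{19}$. For an integer $1\le S\le N-1$, put $M=\lfloor(N-1)/S\rfloor$. For $k\in[S]$, *block $k$* is $\{(k-1)M+1,\dots,kM\}$. Our curves have steps of height $\Delta\le1/(16S)$, and all unknown means lie in $[1/2,9/16]$. If two such means differ by at most $\Delta$, their Bernoulli relative entropy is at most $5\Delta^2$.

#### Fixed menus: part (a)

**Instance.** Form $\lfloor U/2\rfloor$ pairs of sub-brands. A leftover sub-brand reaches no target. The two members of pair $j$ reach complementary halves of the targets, and any two sub-brands from different pairs share at least $V/8$ targets. Random halves have this property with positive probability. Indeed, by Hoeffding's inequality, two given pairs violate it with probability at most $2e^{-V/16}$, and there are at most $U^2/8$ choices of two pairs.

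Level $s$ costs $N+s$, and the budget is $3N$. At most two sub-brands can be funded, and if two are funded their levels sum to at most $N$.

Draw $a_{jk}$ uniformly from block $k$, independently for all $A=\lfloor U/2\rfloor S$ indices $(j,k)$. In the *null instance*, pair $j$ has the curves

$$f_j(s)=\tfrac12+\Delta\,\#\{k:a_{jk}\le s\},\qquad f_j'(s)=\tfrac12+\Delta\,\#\{k:a_{jk}>N-s\}.$$

Every allocation earns at most $\frac V2(1+S\Delta)$. This is clear when at most one sub-brand is funded. For the two members of a pair, the two sets being counted are disjoint. For members of different pairs, the reward is at most

$$\tfrac V2(1+2S\Delta)-\tfrac V{32}\le\tfrac V2(1+S\Delta).$$

The *needle* of $(j,k)$ is level $N-a_{jk}$ of the second member of pair $j$. The *planted instance* chooses $(j,k)$ uniformly and raises the mean at its needle by $\Delta$. The curve remains monotone, because one step has moved down by one level. The split $(a_{jk},N-a_{jk})$ now earns $\frac V2(1+(S+1)\Delta)$. Every allocation that avoids the needle therefore loses at least $V\Delta/2$.

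Choose

$$\Delta=\min\Bigl\{\frac1{16S},\sqrt{\frac{A\ln(2M)}{4000\,T}}\Bigr\},\qquad \tau=\min\Bigl\{\frac T2,\frac1{40\Delta^2}\Bigr\}.$$

**Most needles are rarely tested.** Run the learner on the null instance, and let $\mathcal H$ be its history. Each season reveals at most two bits, and the action determines the mean of each bit up to $\Delta$. Since the positions are independent, their mutual informations with $\mathcal H$ satisfy

$$\frac1A\sum_{j,k}I(a_{jk};\mathcal H)\le\frac{I(a;\mathcal H)}A\le\frac{10\Delta^2T}A\le\frac18\ln(2M).$$

Call a level of a sub-brand *heavy* if it is tested more than $\tau$ times. There are at most $2T/\tau\le4+80T\Delta^2$ heavy levels. Let $p$ be the probability that the needle of a uniform index is heavy. Let $p_0$ be the same probability when that index's position is redrawn independently of $\mathcal H$. Since $AM\ge N/4$,

$$p_0\le\frac{4+80T\Delta^2}{AM}\le\frac{16}N+\frac{\ln(2M)}{50M}\le\frac1{16\sqrt{2M}}.$$

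Data processing gives

$$p\ln(1/p_0)-\ln2\le\mathrm{kl}(p,p_0)\le\tfrac18\ln(2M).$$

As $\ln(1/p_0)\ge4\bigl(\ln2+\frac18\ln(2M)\bigr)$, we obtain $p\le1/4$.

**Change of measure.** Fix the positions and the planted index. Stop the history just before observing test $\lfloor\tau\rfloor+1$ of the needle, if that test occurs. The stopped history determines whether the needle is heavy. Its null and planted laws have relative entropy at most $5\Delta^2\tau\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

After averaging, the planted needle is not heavy with probability at least $1/2$. In that case, at least $T/2$ seasons avoid it. Hence

$$\mathrm{Reg}_1(T)\ge\frac{V\Delta T}8\gtrsim V\min\bigl\{T/S,\ \sqrt{TUS\ln(2M)}\bigr\}.\tag{7}$$

**Choice of $S$.** Put $S^*=(T/(UD))^{1/3}$ and $S=\min\{\lceil S^*\rceil,N-1\}$. Then $T/S\gtrsim\min\{T,T/S^*\}$, where $T/S^*=(UD)^{1/3}T^{2/3}$.

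We also have $\ln(2M)\gtrsim D/\ln(2T)$. This is immediate if $N\le(2T)^2$. Otherwise, $S\le T$ gives $M\ge\sqrt N$. If $S=\lceil S^*\rceil$, the second term of (7) is therefore $\gtrsim(T/S^*)/\sqrt{\ln(2T)}$. If $S=N-1$, it is $\gtrsim\sqrt{NUT}$. This proves (a).

#### Changing menus: parts (b) and (c)

**Instance.** Take $2\le S\le(N-1)/2$ and budget $2N$. Sub-brands $u<U$ reach the first half of the targets. Their level $s$ costs $N+s$, so at most one of them can be funded. Their curves are

$$f_u(s)=\tfrac12+\Delta\,\#\{k:a_{uk}\le s\},$$

where $a_{uk}$ lies in block $k$. Sub-brand $U$ reaches the second half. For each $k\in[S]$, it always has an available plan of cost $N-kM$ with known acceptance probability $\frac12-k\Delta$. It has no other available plans.

Among allocations that fund $u<U$ at a level $s$ in block $k$, the best earns

$$\tfrac V2\bigl(1-\Delta+\Delta\,\mathbb 1\{a_{uk}\le s\}\bigr).\tag{8}$$

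Allocations that fund no $u<U$ earn less than $\frac V2(1-\Delta)$.

**Encoding many bandit problems.** There are now $A=(U-1)S$ indices $(u,k)$. Put

$$Q=\min\{M-1,\lceil A/2\rceil\},\qquad W=\lfloor\log_{Q+1}M\rfloor\ge1.$$

Identify the first $(Q+1)^W$ positions of each block with the strings in $[Q+1]^W$, in lexicographic order. For each $w\in[W]$, rank the $A$ indices by an independent uniform permutation. Let digit $w$ of $a_{uk}$ be the smaller of its rank and $Q+1$.

The phases are the pairs $(w,j)\in[W]\times[Q]$, in lexicographic order. In phase $(w,j)$, each index $(u,k)$ of rank at least $j$ in permutation $w$ contributes one available level to sub-brand $u$. This level is the last position of block $k$ that agrees with $a_{uk}$ on the first $w-1$ digits and has digit $w$ equal to $j$.

An offered level is at least $a_{uk}$ exactly when its index has rank $j$. By (8), exactly one offered index is good, and every allocation that avoids it loses at least $V\Delta/2$.

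Condition on the earlier permutations and on the indices of rank below $j$ in permutation $w$. These determine all earlier menus, all means offered in earlier phases, and the current menu. Even given the learner's history, the good index is therefore uniform among the $A'=A-j+1\ge\max\{2,A/2\}$ offered indices.

**Regret per phase.** Use the first $\Phi=\min\{J,WQ\}$ phases, and divide the $T$ seasons among them as evenly as possible. Choose

$$\Delta=\min\Bigl\{\frac1{16S},\sqrt{\frac{A\Phi}{160\,T}}\Bigr\}.$$

Each phase has length $\ell\le2T/\Phi\le A'/(40\Delta^2)$. Following [3], compare the phase with one in which no index is good. By Pinsker's and Jensen's inequalities, the expected number of tests of the good index is at most

$$\frac\ell{A'}+\ell\sqrt{\frac{5\Delta^2\ell}{2A'}}\le\frac{3\ell}4.$$

Summing over the phases gives $\mathrm{Reg}_1(T)\ge V\Delta T/8$. Since $AQ\gtrsim\min\{UN,U^2S^2\}$,

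$$\mathrm{Reg}_1(T)\gtrsim V\min\bigl\{T/S,\ \sqrt{TJUS},\ \sqrt{NUT},\ US\sqrt{WT}\bigr\}.\tag{9}$$

**Choice of $S$.** In both remaining cases, take $S=\lceil S^*\rceil$, clipped to the range from $2$ to $\lfloor(N-1)/2\rfloor$. Then $T/S\gtrsim\min\{T,T/S^*\}$. If the upper clipping applies, the last three terms in (9) are all $\gtrsim\sqrt{NUT}$, which suffices. We may therefore assume $S\ge S^*$.

For (c), take $S^*=\max\{(T/(JU))^{1/3},(T/U^2)^{1/4}\}$. The second and fourth terms in (9) are at least

$$T/S^*=\min\{(JU)^{1/3}T^{2/3},\ \sqrt U\,T^{3/4}\}.$$

This proves (c).

For (b), take $J=T$ and $S^*=(T/(U^2D))^{1/4}$, so that $T/S^*=\sqrt U\,D^{1/4}T^{3/4}$. The second term in (9) is at least $T$. We have $W\gtrsim D/\ln(2UT)$. Indeed, if $N\le(2UT)^4$, this follows from $W\ge1$. Otherwise, it follows from $M\ge\sqrt N$ and $Q+1\le2UT$. The fourth term in (9) is thus $\gtrsim(T/S^*)/\sqrt{\ln(2UT)}$, which proves (b). ∎
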